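# Hardness of Integer Programs with Two Nonzeroes per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds that limit how far the results of Pritchard and Chakrabarty on sparse integer programs can be extended. First, deciding whether $Ax\ge b$ has an integral solution is NP-complete even if $A$, whose entries may have either sign, has two nonzeroes in each column and each row, and every input number is at most 3 in absolute value. For programs in which each variable appears at most twice, bounds included, only weak NP-hardness was known. We also determine which finite sets of coefficient magnitudes containing 1 make feasibility hard for such programs. In particular, the constant 3 is best possible unless $\mathsf P=\mathsf{NP}$. Second, for covering integer programs with two nonzeroes per column, we raise the NP-hardness of approximation from $17/16-\epsilon$ to $75/68-\epsilon$, and to $62/57-\epsilon$ in the bipartite case. Finally, for covering programs with at most $k\ge2$ nonzeroes per row, we show that the knapsack-cover LP has worst-case integrality gap exactly $k$.

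## 1 Introduction

How sparse can an integer program be and still be hard? Pritchard and Chakrabarty [15] gave approximation algorithms for sparse covering and packing programs whose ratios depend only on the sparsity. They excluded negative coefficients because, with both signs allowed, three nonzeroes per row and per column can express any integer program. This leaves the case of two nonzeroes, which is our main subject.

A matrix is *$k$-row-sparse* ($k$-RS) if no row has more than $k$ nonzeroes, and *$k$-column-sparse* ($k$-CS) if no column does. A *covering integer program* (CIP) has the form
$$\min\{cx: Ax\ge b,\ 0\le x\le d,\ x\text{ integral}\}$$
with nonnegative data, where each $d_j$ is an integer or $+\infty$. A *packing* program maximizes subject to $Ax\le b$ instead. Outside of these two classes, variables range over all of $\mathbb Z$ unless we say otherwise. We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_+=\{0,1,2,\dots\}$.

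### 1.1 IPs in Which Each Variable Appears Twice

Feasibility of $\{x\ge0: Ax=b\}$ over the integers is strongly NP-hard for 2-CS matrices [10]. Briański et al. [2] proved NP-hardness for path-like 2-CS matrices with entries at most 8, with $b$ written in binary. In both results a variable has a third appearance, in a bound.

The last open problem of [15] concerns programs where each variable appears at most twice, *counting bounds*. There the only known hardness was weak, via unbounded knapsack [13]. Our first result, proved in Section 2, gives strong hardness even when the whole system is one cycle.

**Theorem 1.** *It is NP-complete to decide whether there are integers $x_1,\dots,x_N$, with $x_0$ denoting $x_N$, that satisfy $N$ given constraints, the $i$th of which has the form*
$$2x_i-3x_{i-1}\ge b_i\qquad\text{or}\qquad 3x_i-2x_{i-1}\ge b_i,\qquad b_i\in\{-2,-1,0,1\}.$$

Hence, unless $\mathsf P=\mathsf{NP}$, the approximation algorithms of [15] have no extension to mixed signs with any finite ratio, even under their row and column restrictions together with $k=2$. Section 2.1 reaches the same conclusion for programs that are always feasible, and for nonnegative matrices that mix covering rows with packing rows.

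The next theorem locates the boundary in terms of the coefficients. In particular, coefficients in $\{0,\pm1,\pm2\}$ are easy.

**Theorem 2.** *Fix a finite set $\Gamma$ of positive integers with $1\in\Gamma$. Consider systems of linear equations and inequalities in which each variable appears at most twice, counting bounds, and every nonzero coefficient has absolute value in $\Gamma$.*

*(a) If all members of $\Gamma$ are powers of one integer, then integer feasibility is decidable in polynomial time, for arbitrary integral right-hand sides.*

*(b) Otherwise it is NP-complete, even for a single cycle of two-variable inequalities with right-hand sides in $\{0,\pm1\}$.*

### 1.2 2-Column-Sparse Covering IPs

Solving each row separately gives a $(2+\epsilon)$-approximation for 2-CS CIPs. The best lower bound we know of is the $17/16-\epsilon$ of [15], adapted from work of Chakrabarty and Goel [4] on budgeted allocation. It holds for programs that are *column-restricted* (the nonzeroes within a column are equal) and *bipartite* (the rows split into two 1-CS blocks). We improve it in Section 3.

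**Theorem 3.** *For every $\epsilon>0$, it is NP-hard to approximate column-restricted 2-CS CIPs within $75/68-\epsilon$, and bipartite column-restricted 2-CS CIPs within $62/57-\epsilon$. Both statements hold for 0-1 variables and for unbounded nonnegative integer variables.*

The combination of heavy and light edges in our proof comes from [4, 15]. Viswanathan [20] brought pairwise independent distributions on three symbols into this framework, to get hardness for allocation problems under the unique games conjecture. We use such a distribution too, but start from a theorem of Chan [5] and need no conjecture. The larger of our ratios comes from a triangle gadget, in which one heavy edge does the work of two. Unlike in [15], an edge's cost need not equal its coefficient.

### 1.3 $k$-Row-Sparse Covering IPs

The $k$-approximation of [15] rewrites each row and then rounds the knapsack-cover LP of Carr et al. [3]. Without the rewriting, the integrality gap was known to be at most $k$ for 0-1 variables [3] and at most $k+1$ in general [15]. Pritchard and Chakrabarty asked whether some instance with $k>1$ has gap above $k$. Section 4 shows that none does.

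**Theorem 4.** *For every $k\ge2$, the supremum of the integrality gap of the knapsack-cover LP over $k$-RS CIPs is $k$.*

### 1.4 Other Work

Lagarias [12] proved that 2-RS feasibility is NP-complete, using large coefficients and a dense column. Hochbaum et al. [11] gave a pseudopolynomial algorithm for bounded variables and asked whether nonnegativity alone suffices. A negative answer, assuming $\mathsf P\neq\mathsf{NP}$, can be deduced from the hardness of simultaneous incongruences [17], again with a dense column. The point of Theorem 1 is therefore the restriction on columns. Hardness for bounded coefficients and bounded treewidth is due to Ganian and Ordyniak [8].

Divisibility is known to help in the row-sparse setting. See de Vlas [7] for coefficients that are powers of one base, and Deppert et al. [6] for harmonic moduli. Theorem 2(a) is a counterpart for columns.

For $k$-CS packing, the ratio of [15] was improved to $O(k)$ by Bansal et al. [1], and to 3 for $k=2$ by Parekh [14].

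### 1.5 Summary

The table compares our results, in bold, with the earlier ones.

| Problem | Previously | This paper |
|---|---|---|
| Feasibility, two appearances per variable | weakly NP-hard | **NP-complete with all numbers at most 3; in P with coefficients at most 2** |
| Hardness of 2-CS CIP | $17/16=1.0625$ | $\mathbf{75/68>1.102}$ |
| Hardness of bipartite 2-CS CIP | $17/16$ | $\mathbf{62/57>1.087}$ |
| Knapsack-cover gap, $k$-RS, $k\ge2$ | between $k$ and $k+1$ | $\mathbf k$ |

## 2 Hardness of Cyclic Systems

Fix coprime integers $p>r\ge2$. Theorem 1 is the case $p=3$, $r=2$, and we need the general case for Theorem 2. Integer feasibility is in NP [16], so only hardness requires proof.

The difficulty is that a variable with two appearances cannot be shown to many different checks. We instead pass one integer through the checks in series. Each check can only increase it, so closing the cycle forces all of them to see the same integer.

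A *chain* is a system
$$\alpha_ix_i-\beta_ix_{i-1}\ge b_i\qquad(i\in[N])$$
in distinct variables $x_0,\dots,x_N$, with integral data and $\alpha_i,\beta_i>0$. Its *transfer function* $G$ is the composition, in order, of the nondecreasing maps $z\mapsto\lceil(\beta_iz+b_i)/\alpha_i\rceil$. There is an integral solution with $x_0=z$ and $x_N=z'$ if and only if $z'\ge G(z)$.

Joining chains end to end composes their transfer functions. We *close* a chain by identifying $x_N$ with $x_0$.

**Definition 5.** A chain *tests* a set $Z\subseteq\mathbb Z$ if $G(z)=z$ for $z\in Z$ and $G(z)>z$ for $z\notin Z$.

**Proposition 6.** *Joining tests for $Z_1,\dots,Z_m$ gives a test for $Z_1\cap\dots\cap Z_m$. Closing a test for $Z$ gives a feasible system if and only if $Z\ne\varnothing$.*

*Proof.* An integer in every $Z_j$ is fixed by every transfer function. Any other integer is increased by the first test that it fails, and no later test decreases it. The closed system is feasible exactly when $G(z)\le z$ for some $z$. ∎

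Next we store $n$ digits in one integer. For $c\in\mathbb Z$ let
$$T_c(z)=\left\lceil\frac{pz+c}{r}\right\rceil.$$
Given $z$, put $z_0=z$ and $z_i=T_0(z_{i-1})$. The $i$th *digit* of $z$ is the rounding error
$$e_i(z)=rz_i-pz_{i-1}\in\{0,\dots,r-1\}.$$
The following lemma is the familiar parity-vector argument for the $3x+1$ map [18].

**Lemma 7.** *Every string in $\{0,\dots,r-1\}^n$ equals $(e_1(z),\dots,e_n(z))$ for some integer $z$.*

*Proof.* If $z$ and $z'$ have the same first $n$ digits, then $r^n(z_n-z'_n)=p^n(z-z')$, so $r^n$ divides $z-z'$. Thus $0,1,\dots,r^n-1$ give $r^n$ different strings. ∎

**Proposition 8.** *For every $C\subseteq[n]$ and $\delta\in\{0,r-1\}$, we can construct in polynomial time a chain with $2n$ rows that tests*
$$Z(C,\delta)=\{z: e_i(z)=\delta\text{ for some }i\in C\}.$$
*Each row has $\{\alpha_i,\beta_i\}=\{p,r\}$ and $-r\le b_i\le1$.*

We first show how this gives the main theorem.

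*Proof of Theorem 1.* We reduce from Set Splitting, which is NP-complete [9, SP4]. Given $C_1,\dots,C_m\subseteq[n]$, the problem asks for a 2-colouring of $[n]$ in which every $C_j$ receives both colours.

Join the $2m$ tests for the sets $Z(C_j,0)$ and $Z(C_j,r-1)$, and close the chain. The result has $4nm$ rows. By Proposition 6, it is feasible exactly when some integer has both a digit $0$ and a digit $r-1$ within every $C_j$.

Such an integer gives a valid colouring, according to whether each digit is zero. Conversely, Lemma 7 turns a valid colouring with colours $0$ and $r-1$ into such an integer. ∎

*Proof of Proposition 8.* For $u\in\mathbb Z^n$ let $\Phi_u=T_{u_n}\circ\dots\circ T_{u_1}$. With $\chi$ the characteristic vector of $C$, set
$$(u,v)=(-\chi,0)\ \text{ if }\delta=r-1,\qquad (u,v)=(0,\chi)\ \text{ if }\delta=0.$$
In both cases $u_i\le v_i\le u_i+1$. For integers $y,y',c,c'$ we have
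$$y<y'\ \text{ and }\ c\le c'+1\quad\Longrightarrow\quad T_c(y)<T_{c'}(y'),\tag{1}$$
because the numerators differ by at least $p-1\ge r$. Applying (1) at each of the $n$ steps gives
$$\Phi_v(z')<\Phi_u(z)\qquad\text{whenever }z'<z.\tag{2}$$

We also claim that
$$\Phi_u(z)<\Phi_v(z)\iff z\in Z(C,\delta).\tag{3}$$
Follow the two trajectories from $z$. One of them is $z_0,z_1,\dots,z_n$. Since $pz_{i-1}=rz_i-e_i(z)$,
$$T_{-1}(z_{i-1})=\begin{cases}z_i-1&\text{if }e_i(z)=r-1,\\ z_i&\text{otherwise,}\end{cases}\qquad
T_{1}(z_{i-1})=\begin{cases}z_i+1&\text{if }e_i(z)=0,\\ z_i&\text{otherwise.}\end{cases}$$
So the trajectories coincide until the first $i\in C$ with $e_i(z)=\delta$, if there is one. At that step the $v$-trajectory becomes strictly larger, and by (1) it stays so. This proves (3).

The chain has variables $y_0,\dots,y_n,w_{n-1},\dots,w_0$, in that order. Writing $w_n$ as an abbreviation for $y_n+1$, its rows are
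$$\begin{aligned}ry_i-py_{i-1}&\ge u_i&&(i=1,\dots,n),\\ pw_{i-1}-rw_i&\ge 1-r-v_i&&(i=n,\dots,1).\end{aligned}$$
The row containing $w_n$ reads $pw_{n-1}-ry_n\ge1-v_n$, so all rows have the required form.

Over the integers, the first group says $y_i\ge T_{u_i}(y_{i-1})$ and the second says $w_i\le T_{v_i}(w_{i-1})$. Hence there is a solution with $y_0=z$ and $w_0=z'$ exactly when
$$\Phi_u(z)+1\le\Phi_v(z').$$
By (2) this fails for all $z'<z$. By (3) it holds for $z'=z$ exactly when $z\in Z(C,\delta)$. ∎

### 2.1 Consequences for Approximation

In every test, give $y_i$ and $w_i$ the value $p^ir^{n-i}$ (the abbreviation $w_n$ is not a variable). This positive vector makes every left-hand side zero and has equal values at the two ends. We may add any multiple of it to a solution, so the reduction is unaffected by imposing $x\ge0$.

**Corollary 9.** *Consider minimizing $x_N-x_0$ over a chain whose rows have the forms in Theorem 1. Such a program is always feasible. For every fixed $\epsilon>0$, it is NP-hard to distinguish optimum $0$ from optimum at least $N^{1-\epsilon}$.*

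*Proof.* Take the chain from the proof of Theorem 1 and join $K=(4nm)^{\lceil1/\epsilon\rceil}$ copies of it, without closing. If a splitting exists, the optimum is 0. Otherwise each copy increases every integer, so the optimum is at least $K\ge(4nmK)^{1-\epsilon}$. ∎

**Corollary 10.** *Integer feasibility of $\{x\ge0: A'x\ge b',\ A''x\le b''\}$, with $b',b''\ge0$ written in binary, is NP-complete even if each of $A',A''$ is 2-RS and 1-CS with entries in $\{0,2,3\}$.*

*Proof.* Our cycle has even length. If it is feasible, it has a nonnegative solution, and hence one with entries at most some $U\ge1$ computable in polynomial time [16]. Substitute $U-x_i$ for $x_i$ whenever $i$ is odd. The rows become alternately covering and packing constraints. ∎

### 2.2 Other Sets of Coefficients

*Proof of Theorem 2(b).* The multiplicative group generated by $\Gamma$ is either cyclic or dense in the positive reals. Suppose it were cyclic, with generator $\theta>1$. Then $\theta$ is rational and has a positive power that is an integer, so $\theta$ is an integer. All members of $\Gamma$ would be powers of $\theta$, contrary to assumption.

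Thus the group contains a fraction $p/r\in(1,2)$ in lowest terms, and necessarily $r\ge2$. For some positive integer $g$, both $gp$ and $gr$ are products of members of $\Gamma$.

Run the reduction above with this $p$ and $r$. Replace each row $\alpha x'-\beta x\ge b$ by a chain of constant length that consists of, in order:

1. a row of the form $x'-\gamma x\ge0$ for each factor $\gamma$ in a factorization of $g\beta$ over $\Gamma$;
2. $g|b|$ rows of the form $x'-x\ge\operatorname{sign}(b)$;
3. a row of the form $\gamma x'-x\ge0$ for each factor $\gamma$ in a factorization of $g\alpha$ over $\Gamma$.

Its transfer function is $z\mapsto\lceil(g\beta z+gb)/(g\alpha)\rceil$, which equals that of the original row. ∎

*Proof of Theorem 2(a).* Let all members of $\Gamma$ be powers of $q\ge2$. Write each constraint as $a_ix\ge b_i$ or $a_ix=b_i$, and delete zero columns. View rows as vertices and columns with two nonzeroes as edges. Components can be treated separately, so assume that this multigraph is connected.

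Use linear programming to look for a rational $x$ with $a_ix>0$ on all inequality rows and $a_ix=0$ on all equation rows. If one exists, a suitable multiple of it can be added to any integral solution of the equations so as to satisfy the inequalities. It then suffices to solve the equations over $\mathbb Z$, which takes polynomial time [16].

Otherwise, Motzkin's transposition theorem [16] gives $y\ne0$ with $y^{\mathsf T}A=0$ and $y_i\ge0$ on the inequality rows. By connectivity every $y_i$ is nonzero, so every column has exactly two nonzeroes. After negating some equations we have $y>0$. The ratio of the values of $y$ at adjacent vertices is an integer power of $q$. We can therefore scale $y$ so that all its entries lie in $\{1,q,q^2,\dots\}$ and have polynomial length.

Multiply row $i$ by $y_i$. Column $j$ now has entries $g_j$ and $-g_j$, where $g_j$ is a power of $q$. The problem becomes that of choosing a flow in $g_j\mathbb Z$ on each edge $j$, so that the net inflow at each vertex $i$ lies in a set $N_i$. Here $N_i=y_ib_i+\mathbb Z_+$ for an inequality and $N_i=\{y_ib_i\}$ for an equation.

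Take a minimum spanning tree for the weights $g_j$. Every weight on the tree path between the ends of a non-tree edge $j$ is at most $g_j$, and so divides $g_j$. The flow on $j$ can thus be rerouted along that path, and we may discard all non-tree edges.

Root the tree. Let $S_i$ be the set of amounts which, if supplied to $i$ from above, allow all constraints in the subtree of $i$ to be met. Then
$$S_i=N_i+\sum_{\ell\text{ child of }i}\bigl(S_\ell\cap g_{i\ell}\mathbb Z\bigr),$$
where $g_{i\ell}$ is the weight of the tree edge $i\ell$. The system is feasible exactly when $0\in S_{\rm root}$.

Sets of the forms $\varnothing$, $\{a\}$ and $a+q^t\mathbb Z_+$ are closed under intersection with $q^s\mathbb Z$. They are also closed under addition, since $q^s\mathbb Z_++q^t\mathbb Z_+=q^{\min(s,t)}\mathbb Z_+$. All offsets $a$ that arise have absolute value at most $\sum_i|y_ib_i|+\sum_jg_j$. So the recurrence can be evaluated in polynomial time. ∎

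## 3 Improved Hardness of Column-Restricted 2-CS CIP

As in [15], we describe a column-restricted 2-CS CIP by a graph. Vertices have *demands*, and edges have *values* and *costs*. A *cover* is a choice of edges whose total value at each vertex meets its demand. In the unbounded version an edge may be chosen repeatedly.

Let
$$\mathcal T=\{(a,b,a+b,a-b):a,b\in\mathbb F_3\}$$
be the tetracode, and let $K$ be any coset of it in $\mathbb F_3^4$. Prescribing any two coordinates determines exactly one word of $K$, so prescribing one coordinate leaves three words. A given word of $K$ therefore agrees with two other words in each of the four positions. These eight words are distinct, so any two distinct words of $K$ agree in exactly one position.

A *clause* consists of four distinct variables over $\mathbb F_3$ and a coset $K$. It is satisfied when the values of its variables form a word of $K$. Since $\mathcal T$ is a balanced pairwise independent subgroup, Chan's theorem applies to it.

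**Theorem 11** (Chan [5, Theorem 1.1], for $\mathcal T$). *For every $\eta>0$, given a list of $m$ clauses with repetitions allowed, it is NP-hard to distinguish whether some assignment satisfies at least $(1-\eta)m$ of them or every assignment satisfies at most $(1/9+\eta)m$.*

*Proof of Theorem 3.* Let $D_v\ge1$ be the number of clauses containing variable $v$, so that $\sum_vD_v=4m$.

For each $v$ create three *literal* vertices $(v,a)$, $a\in\mathbb F_3$, each with demand $9D_v$. For each clause $(v_1,\dots,v_4;K)$ and each word $w\in K$, create four *client* vertices with demand 1. Join each of these clients to the four literals $(v_i,w_i)$ by *light* edges, of value 1 and cost 1.

Finally add *heavy* edges of value $9D_v$ for each $v$, in one of two ways.

- **Triangle construction.** Join each pair of literals of $v$ by a heavy edge of cost $8D_v$.
- **Star construction.** Add a vertex with demand $18D_v$, and join it to each literal of $v$ by a heavy edge of cost $5D_v$.

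The star construction is bipartite, with the literals on one side.

Suppose that an assignment $\sigma$ satisfies at least $(1-\eta)m$ clauses. For each $v$, cover the two literals $(v,a)$ with $a\ne\sigma(v)$ by heavy edges. In total this costs $32m$ with triangles. It costs $40m$ with stars, and covers their centres too.

In a satisfied clause, $\sigma$ spells a word of $K$. Connect the four clients of that word to its four literals, one each. Each other word agrees with $\sigma$ in exactly one position, and we connect its four clients to that literal. This costs 36 and gives each literal $(v_i,\sigma(v_i))$ exactly $1+2\cdot4=9$ units.

In an unsatisfied clause take all 144 light edges, which gives each of its literals 12 units. We obtain a 0-1 cover of cost at most
$$(68+108\eta)m\ \text{ with triangles},\qquad(76+108\eta)m\ \text{ with stars}.\tag{4}$$

It remains to prove the following.

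**Claim 12.** *If no assignment satisfies more than $(1/9+\eta)m$ clauses, then every cover, even with repeated edges, costs at least $(75-9\eta)m$ with triangles and at least $(248/3-12\eta)m$ with stars.*

*Proof.* Fix a cover. Call a literal *open* if no chosen heavy edge meets it, and let $o(v)$ be the number of open literals of $v$. Call a word of a clause *stranded* if none of its four literals is open.

An open literal of $v$ needs $9D_v$ light edges. The clients of a stranded word need four further light edges, none of which meets an open literal. Counting heavy edges as well, the cost of the cover is at least the sum over all clauses of the *charge*
$$\kappa(v_1)+\dots+\kappa(v_4)+4s.$$
Here $s$ is the number of stranded words of the clause, and $\kappa(v)$ is given by the following table.

| $o(v)$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| triangle | $2\cdot8=16$ | $8+9=17$ | impossible | $3\cdot9=27$ |
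| star | $3\cdot5=15$ | $2\cdot5+9=19$ | $2\cdot5+18=28$ | impossible |

Define a random assignment as follows. If $o(v)=1$, give $v$ the value of its open literal. Give all other variables independent uniform values. For a fixed clause, let $P$ be the probability that it is satisfied. The average of $P$ over the clauses is at most $1/9+\eta$. So it suffices to show that each clause has charge at least
$$76-9P\ \text{ with triangles},\qquad 84-12P\ \text{ with stars}.\tag{5}$$

*Case 1: all four variables have $o\le1$.* Let $j$ of them have $o=0$. The other $4-j$ positions have prescribed values, and $s$ counts the words that avoid all of these values. We compute it by inclusion–exclusion.

- If $j=0$ and $P=0$, no word matches all four values. At most one word matches three, since two such words would agree in two positions. So $s\ge9-12+6-1=2$. As $P\in\{0,1\}$ when $j=0$, we get $s\ge2-2P$.
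- If $j=1$, the number of words matching all three values is $3P$. So $s=9-9+3-3P=3-3P$.
- If $j=2,3,4$, then $s=4,6,9$ respectively.

The charges are therefore at least the following, and each entry satisfies (5).

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| triangle: $68-j+4s$ | $76-8P$ | $79-12P$ | 82 | 89 | 100 |
| star: $76-4j+4s$ | $84-8P$ | $84-12P$ | 84 | 88 | 96 |

*Case 2: triangles, and some variable has $o=3$.* If another variable has $o=1$, the charge is at least $27+17+2\cdot16=76$. Otherwise all four values are uniform, so $P=1/9$. The charge is then at least $27+3\cdot16=75=76-9P$.

*Case 3: stars, and some variable has $o=2$.* If at least two variables do, the charge is at least $2\cdot28+2\cdot15=86$. Otherwise, consider the three words that use this variable's one non-open literal. Suppose $t$ of the other three variables have $o=1$. Each of their open literals lies on exactly one of the three words, so $s\ge3-t$. The charge is at least
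$$28+19t+15(3-t)+4(3-t)=85.$$
This proves (5) in all cases. ∎

Comparing Claim 12 with (4) and letting $\eta\to0$ gives the ratios $75/68$ and $248/228=62/57$. This completes the proof of Theorem 3. ∎

## 4 Integrality Gap of the Knapsack-Cover LP

Delete rows with right-hand side 0, and scale each remaining row to the form $\alpha\cdot x\ge1$. For $F\subseteq\operatorname{supp}(\alpha)$ let $\rho_F=1-\sum_{j\in F}\alpha_jd_j$. The *knapsack-cover LP* minimizes $cx$ subject to $0\le x\le d$ and, for every row and every $F$ with $\rho_F>0$,
$$\sum_{j\notin F}\min\{\alpha_j,\rho_F\}\,x_j\ge\rho_F.\tag{6}$$
We round with a single random threshold, applied in opposite directions to small and large coordinates.

*Proof of Theorem 4.* The lower bound is the standard example. Take $n$ unbounded unit-cost variables, and require every $k$ of them to sum to at least 1. The LP optimum is at most $n/k$, while the integer optimum is $n-k+1$.

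For the upper bound, let $x$ be feasible for the LP. Put $z=kx$ and $f_j=z_j-\lfloor z_j\rfloor$, and choose $\theta$ uniformly in $(0,1)$. If $z_j\ge d_j$, set $X_j=d_j$. Otherwise set $X_j=\lfloor z_j\rfloor+1$ if
$$(z_j<1\text{ and }\theta\le f_j)\quad\text{or}\quad(z_j\ge1\text{ and }\theta>1-f_j),$$
and $X_j=\lfloor z_j\rfloor$ if not. Then $0\le X\le d$ and $\mathrm E[cX]\le k\,cx$. We show that $X$ always satisfies a given row $\alpha$. Let $F=\{j\in\operatorname{supp}(\alpha):z_j\ge d_j\}$.

If $F\ne\varnothing$, we argue as in [15]. There is nothing to prove when $\rho_F\le0$. Otherwise at most $k-1$ variables of the row lie outside $F$, and (6) gives
$$\sum_{j\notin F}\alpha_jX_j\ge\sum_{j\notin F}\min\{\alpha_j,\rho_F\}(z_j-1)\ge k\rho_F-(k-1)\rho_F=\rho_F.$$

Now let $F=\varnothing$. It suffices to satisfy the row with each $\alpha_j$ replaced by $\min\{\alpha_j,1\}$, and for this row (6) gives $\alpha\cdot z\ge k$. We are done if $\alpha\cdot\lfloor z\rfloor\ge1$, so assume otherwise. Then $\sum_j\alpha_jf_j>k-1$. Each term is less than 1, so the row has exactly $k$ variables and any two terms sum to more than 1. In particular, for distinct $j,\ell$ in the row,
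$$\alpha_j+\alpha_\ell>1\qquad\text{and}\qquad f_j+f_\ell>1.$$

Since $\alpha\cdot z\ge k$, some $j$ in the row has $z_j\ge1$. Since $\alpha\cdot\lfloor z\rfloor<1$, every other $\ell$ in the row has $z_\ell<1$. It follows that $\alpha_jz_j\ge1$. Fix one such $\ell$, which exists because $k\ge2$.

- If $\theta\le f_\ell$, then $X_\ell=1$ and $\alpha\cdot X\ge\alpha_j+\alpha_\ell>1$.
- Otherwise $\theta>f_\ell>1-f_j$, so $X_j>z_j$ and $\alpha_jX_j\ge1$. ∎

## 5 Open Problems

We have not determined the best ratio for 2-CS CIPs. Assuming $\mathsf P\ne\mathsf{NP}$, the threshold lies between $75/68$ and 2, and it would be interesting to know whether it is strictly less than 2.

Theorem 2(a) concerns feasibility only. Can a linear objective also be optimized in polynomial time when each variable appears at most twice and the coefficients lie in $\{0,\pm1,\pm2\}$? For coefficients in $\{0,\pm1\}$ this follows from matching theory [19].
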